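\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Sharp Self-Interaction Conditions for Cooperation on Arbitrary Networks under Weak Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng, Feng and Szolnoki showed that equal self-loops on a regular graph can lower the threshold for cooperation and can remove spite. We extend these conclusions to irregular networks and unequal self-loops, for the donation game with averaged payoffs, death-birth updating and weak selection. On every connected undirected weighted network with at least three agents, we prove that the reciprocal of the critical benefit-to-cost ratio is at least $\min_i(\ell_i-\omega_i)/(k_i+\ell_i)$. Here $\ell_i$, $\omega_i$ and $k_i$ are the self-loop weight, the largest edge weight and the weighted degree of agent $i$. Equality holds only for complete graphs with equal edges and equal self-loops. In particular, spite is never favored when each agent weighs itself at least as much as any single neighbor. This condition cannot be relaxed by a constant factor, even for families of networks with bounded mean degree. We also prove that every nonzero self-interaction landscape lowers the threshold of an unweighted regular graph with degree $k\ge4$ and more than $2k$ vertices, and that this fails for $k=3$.
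\end{abstract}

\begin{IEEEkeywords}
Evolutionary Games, Networked Systems, Self-interaction, Coalescence Times, Spite
\end{IEEEkeywords}

\section{Introduction}
Whether costly cooperation can spread depends on who interacts with whom~\cite{nowak1992,ohtsuki2006}. Under weak selection, this dependence is summarized by the critical benefit-to-cost ratio $(b/c)^*$ of the network~\cite{allen2017}. A small positive ratio makes cooperation easy. A negative ratio means that selection can favor spite, a costly act that harms others. Since the links of a system are often fixed, it is useful to know what agents can achieve by changing only the weight they give to themselves.

Zeng, Feng and Szolnoki~\cite{zeng2025} studied this question through a landscape $\cL$ of self-loops. Their main theorem concerns a $k$-regular graph with $N$ vertices and the same self-loop $\ell$ at every vertex, for which
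\begin{equation}\label{eq:source}
\Big(\frac bc\Big)^*_{\cL}=\frac{N(k^2+3k\ell+2\ell^2)-2(k+\ell)^2}{N(k\ell+k+2\ell^2)-2(k+\ell)^2}.
\end{equation}
They deduce that any $\ell>0$ lowers the threshold if $k>2$ and $N>2k$, and that a large enough $\ell$ replaces spite by cooperation if $N<2k$. They also solve three families of star-like graphs, and they ask which self-interaction helps on an arbitrary network.

These calculations rely on regularity or symmetry. Without either, the threshold depends on $\binom N2$ coupled coalescence times, which change with the landscape. In this paper we estimate these times without solving for them. For the model of~\cite{zeng2025} under weak selection, on connected networks with $N\ge3$, our contributions are the following.
\begin{enumerate}
\item We prove a sharp bound that holds for every weighted network and every landscape (Thm.~\ref{thm:main}). On an unweighted network with all $\ell_i>1$, it reads
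\[
0<(b/c)^*_{\cL}\le\max_i\frac{k_i+\ell_i}{\ell_i-1}.
\]
Thus the rescue from spite needs neither regularity nor equal self-loops.
\item We characterize the degree functions $\ell(k)$ that guarantee a prescribed threshold on all unweighted networks without leaves (Thm.~\ref{thm:degree}). We also show that the critical loop weight $1$ remains sharp for families with bounded mean degree and maximum degree $O(\sqrt N)$ (Thm.~\ref{thm:sparse}).
\item On unweighted regular graphs with $k\ge4$ and $N>2k$, we show that every nonzero landscape lowers the threshold. For $k=3$, a single self-loop can raise it (Thm.~\ref{thm:regular}).
\end{enumerate}

Sec.~\ref{sec:review} reviews related work and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:results} states the theorems, Sec.~\ref{sec:examples} applies them, and Sec.~\ref{sec:conclusion} lists open problems. The proofs are in the appendices.

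\section{Literature Review}\label{sec:review}
The rule $b/c>k$ for death-birth updating was obtained by pair approximation in~\cite{ohtsuki2006}. Its finite-size form $(N-2)/(N/k-2)$ was derived for homogeneous graphs in~\cite{taylor2007} and proved for all regular graphs in~\cite{chen2013}. Allen et al.~\cite{allen2017} expressed the threshold of any weighted graph, self-loops included, through coalescence times. Their formula is our starting point. It evaluates one given network, whereas our bound applies to all networks at once.

Self-weights have mostly been treated in closed form on homogeneous structures. A focal weight in the update step was analyzed in~\cite{wang2023a}. Separate self-weights for interaction and for updating were compared in~\cite{wang2023b}, where the first promotes cooperation and the second hinders it. Together with~\cite{zeng2025}, these are the closest earlier results. On heterogeneous networks, individual update rates~\cite{meng2023} and individual weights on personal information~\cite{wang2026} have also been studied. Both change the update rule and leave the payoffs unchanged, so they define different models.

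Other work estimates or designs thresholds. Spectral bounds on remeeting times for isothermal graphs appear in~\cite{allen2019}, a perturbation theory for single edges in~\cite{masuda2023}, and optimal weights for small loopless graphs under birth-death updating in~\cite{chowdhury2026}. Graphs assembled from cliques and stars, like those in our Thm.~\ref{thm:sparse}, were used in~\cite{fotouhi2018,mcavoy2020}. McAvoy~\cite{mcavoy2026} wrote the coalescence equations as a Sylvester equation with an unknown diagonal term in order to solve them quickly. We use the same matrix equation and its classical integral solution, and combine them with an energy estimate to obtain inequalities.

\section{Evolutionary Dynamics with Arbitrary Landscapes}\label{sec:model}
\subsection{Networks and Self-interaction}
Throughout, $\mathcal G$ is a connected undirected network with $N\ge3$ vertices. An edge between distinct vertices, written $i\sim j$, has weight $w_{ij}=w_{ji}>0$. Distinct nonadjacent vertices have $w_{ij}=0$. We put
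\[
k_i=\sum_{j\ne i}w_{ij},\qquad \omega_i=\max_{j\ne i}w_{ij}.
\]
In an unweighted network, $k_i$ is the degree and $\omega_i=1$.

\begin{Definition}[following~\cite{zeng2025}]
A self-interaction landscape is a vector $\cL=[\ell_1,\dots,\ell_N]$ of nonnegative numbers, used as the self-loop weights $w_{ii}=\ell_i$.
\end{Definition}

Let $w_i=k_i+\ell_i$ and $W=\sum_iw_i$. The random walk on $\mathcal G$ has transition matrix $P=(p_{ij})$ with $p_{ij}=w_{ij}/w_i$. Its $n$-step probabilities are $p^{(n)}_{ij}$, and its stationary distribution is $\pi_i=w_i/W$.

\subsection{The Game and the Update Rule}
Agent $i$ cooperates ($s_i=1$) or defects ($s_i=0$). As in~\cite{allen2017} and~\cite[Appx.~A]{zeng2025}, it receives the averaged payoff $f_i=-cs_i+b\sum_jp_{ij}s_j$, where $c>0$. Its fitness is $e^{\delta f_i}$. In each death-birth step, a uniformly chosen agent $i$ adopts the strategy of an agent $j$, possibly itself, with probability proportional to $w_{ij}e^{\delta f_j}$. Let $\rho_C$ be the probability that one uniformly placed cooperator takes over a population of defectors. All statements about selection refer to the first-order term of $\rho_C$ as $\delta\to0$ on a fixed network.

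\section{Condition for Cooperation in Arbitrary Networks}\label{sec:results}
Place two walkers at $i$ and $j$, and at each step let a fair coin decide which of them moves. The expected number of steps $\eta_{ij}$ until they meet is the unique solution of $\eta_{ii}=0$ and
\begin{equation}\label{eq:rec}
\eta_{ij}=1+\frac12\sum_x(p_{ix}\eta_{xj}+p_{jx}\eta_{ix}),\qquad i\ne j.
\end{equation}
We use the following published result.

\begin{Lemma}[Allen et al.~\cite{allen2017}]\label{lem:allen}
With $\eta^{(n)}=\sum_{i,j}\pi_ip_{ij}^{(n)}\eta_{ij}$,
\[
\rho_C=\frac1N+\frac{\delta}{2N}\big[-c\eta^{(2)}+b(\eta^{(3)}-\eta^{(1)})\big]+O(\delta^2).
\]
\end{Lemma}

Since $N\ge3$, some two-step walk has distinct ends, and so $\eta^{(2)}>0$. We work with the reciprocal threshold
\[
\theta_{\cL}=\frac{\eta^{(3)}-\eta^{(1)}}{\eta^{(2)}}=\frac1{(b/c)^*_{\cL}},
\]
which stays finite at the transition between spite and cooperation. The first-order term is positive exactly when $b\theta_{\cL}>c$. We say that the system \emph{supports cooperation} if $\theta_{\cL}>0$ and \emph{supports spite} if $\theta_{\cL}<0$. Our main result bounds $\theta_{\cL}$ by quantities that each agent knows locally.

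\begin{Theorem}\label{thm:main}
For every connected weighted network with $N\ge3$ and every landscape $\cL$, the following hold.

(a) We have
\begin{equation}\label{eq:main}
\theta_{\cL}\ \ge\ \min_i\frac{\ell_i-\omega_i}{k_i+\ell_i}.
\end{equation}
Equality holds if and only if the network is complete, its edge weights are all equal, and its self-loops are all equal.

(b) If $\ell_i\ge\omega_i$ for all $i$, the system does not support spite. It supports cooperation unless all $N^2$ weights $w_{ij}$ are equal.

(c) If $\ell_i>\omega_i$ for all $i$, then
\[
0<\Big(\frac bc\Big)^*_{\cL}\le\max_i\frac{k_i+\ell_i}{\ell_i-\omega_i}.
\]
\end{Theorem}

The proof is in Appx.~\ref{app:main}. On a dense regular graph with equal self-loops, the transition to cooperation occurs at the positive root of the denominator of~\eqref{eq:source}.\footnote{The closed form printed in~\cite[Eq.~(3)]{zeng2025} differs from this root. For $N=4$ and $k=3$ it gives about $1.39$, while the root is $1$. We compare with~\eqref{eq:source} itself.} Thm.~\ref{thm:main} shows that self-loops heavier than $1$ suffice on every unweighted network. Even a hub of very large degree needs no more than this.

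We next consider landscapes $\ell_i=\ell(k_i)$ given by a function of the degree, which are the ones emphasized in~\cite{zeng2025}.

\begin{Theorem}\label{thm:degree}
Let $\mathcal K\subseteq\{2,3,\dots\}$, and consider the connected unweighted networks whose degrees all lie in $\mathcal K$, with $\ell_i=\ell(k_i)$.

(a) All of them support cooperation if and only if $\ell(k)>1$ for every $k\in\mathcal K$.

(b) Given $r>1$, all of them satisfy $0<(b/c)^*_{\cL}\le r$ if and only if
\[
\ell(k)\ge\frac{k+r}{r-1}\quad\text{for every }k\in\mathcal K.
\]

(c) If $2\notin\mathcal K$ and $\ell(k)=\lambda k$, then on each of these networks $\theta_{\cL}$ is strictly increasing in $\lambda\ge0$ and tends to $1$ as $\lambda\to\infty$.
\end{Theorem}

Appx.~\ref{app:degree} contains the proof. The sufficiency in (a) and (b) also holds when degree $1$ is allowed. Parts (b) and (c) give two answers to the question of~\cite{zeng2025} about arbitrary networks. Part (b) identifies the smallest degree function that guarantees a target $r$. Part (c) gives landscapes that help at every strength when all degrees are at least $3$.

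The extremal networks in Thm.~\ref{thm:main} are complete, and regular graphs with $N>2k$ support cooperation even without self-loops. One might therefore expect a much better bound for all sparse networks. The next theorem rules this out.

\begin{Theorem}\label{thm:sparse}
Let $\ell\ge0$ and $\gamma>0$. There are a constant $d=d(\ell,\gamma)$ and arbitrarily large connected unweighted networks, with mean degree at most $d$ and maximum degree $\Delta\le d\sqrt N$, such that the landscape $\ell_i=\ell$ satisfies
\[
\big|(\Delta+\ell)\,\theta_{\cL}-(\ell-1)\big|\le\gamma .
\]
In particular, these networks support spite if $\gamma<1-\ell$.
\end{Theorem}

The proof, in Appx.~\ref{app:sparse}, attaches many stars to a clique. The stars contain almost all the agents, yet the threshold stays close to that of the clique.

Finally, we return to regular graphs and drop the assumption that the self-loops are equal.

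\begin{Theorem}\label{thm:regular}
For a connected unweighted $k$-regular graph, let $\theta_0=(N/k-2)/(N-2)$ be the reciprocal threshold without self-loops.

(a) If $k\ge4$, then $\theta_{\cL}>\theta_0$ for every landscape that is not identically zero. In particular, if also $N>2k$, then
\[
0<\Big(\frac bc\Big)^*_{\cL}<\frac{N-2}{N/k-2}.
\]

(b) For $k=3$, there are arbitrarily large such graphs with a vertex $z$ for which every sufficiently small positive self-loop at $z$ alone gives $0<\theta_{\cL}<\theta_0$.
\end{Theorem}

We prove this in Appx.~\ref{app:regular}. A self-loop at $z$ raises the return probability of $z$ and lowers the two-step return probabilities of its neighbors. For $k\ge4$ the gain always outweighs the loss. Hence the degree condition $k\ge3$ of~\cite{zeng2025} for equal self-loops becomes exactly $k\ge4$ for arbitrary ones.

\section{Examples and Analysis}\label{sec:examples}
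\subsection{Degree Functions}
The simulations in~\cite{zeng2025} use $e^{-k}$, $(k+1)^{-1}$, $1-k^{-1}$ and $\ln k$, and find $\ln k$ the most effective. The first three functions stay below $1$, so every unweighted complete graph still supports spite under them. In contrast, $\ln k>1$ for $k\ge3$. With this function, every connected unweighted network of minimum degree at least $3$ satisfies
\[
0<(b/c)^*_{\cL}\le\max_i\frac{k_i+\ln k_i}{\ln k_i-1}.
\]

\subsection{Stars}
Stars show why Thm.~\ref{thm:main} cannot be checked vertex by vertex. By~\eqref{eq:Dn} below, $\theta_{\cL}$ has the sign of $\sum_i\pi_i\eta_i(p_{ii}+p^{(2)}_{ii}-2\pi_i)$, where the $\eta_i$ are positive remeeting times. On a large star with unit self-loops, the bracket of the hub tends to $0+\frac12-\frac23<0$. The theorem says that, when $\ell_i\ge\omega_i$ for all $i$, the other vertices always compensate for such negative terms.

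\subsection{A Prescribed Threshold}
On a weighted network, the choice $\ell_i=(k_i+r\omega_i)/(r-1)$ guarantees $0<(b/c)^*_{\cL}\le r$. For example, $\ell(k)=k+2$ gives a threshold of at most $2$ on every connected unweighted network with $N\ge3$. Under neutral drift, an updating agent then copies a neighbor with probability
\[
\frac{k_i}{w_i}=\frac{r-1}{r}\cdot\frac{k_i}{k_i+\omega_i}\ge\frac{r-1}{2r}.
\]
So each agent's imitation rate falls by a factor that is bounded in terms of $r$ alone.

\section{Conclusions and Outlooks}\label{sec:conclusion}
Under death-birth updating and weak selection, one local condition excludes spite on every connected network with $N\ge3$: no neighbor of an agent may outweigh the agent itself. The accompanying bound on the threshold is attained by complete graphs and is approached by sparse ones. On regular graphs of degree at least $4$, self-interaction helps wherever it is placed.

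Three problems remain open. (i) Thm.~\ref{thm:main} is governed by the agent with the smallest margin, so it gives no positive threshold when only some agents have self-loops. (ii) We do not know on which irregular networks every nonzero landscape helps. (iii) We have bounded the slowdown of individual imitation, but not the fixation time.

\appendices
\section{Some Useful Terms and Two Lemmas}\label{app:terms}
Let $L=I-P$ and $M=(\eta_{ij})$. Define the remeeting time $\eta_i=1+\sum_jp_{ij}\eta_{ij}\ge1$. This definition and~\eqref{eq:rec} together read
\begin{equation}\label{eq:syl}
\tfrac12(LM+ML^\top)=\mathbf 1\mathbf 1^\top-\operatorname{diag}(\eta_i).
\end{equation}
Summing the $(i,j)$ entries with weights $\pi_i\pi_j$, and then with the symmetric weights $\pi_ip^{(n)}_{ij}$, gives two identities from~\cite{allen2017}:
\begin{gather}
\sum_i\pi_i^2\eta_i=1,\label{eq:kac}\\
D_n:=\eta^{(n+1)}-\eta^{(n)}=\sum_i\pi_i\eta_i\big(p_{ii}^{(n)}-\pi_i\big).\label{eq:Dn}
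\end{gather}
Since $\eta^{(0)}=0$, we have $D_0>0$, $D_0+D_1=\eta^{(2)}>0$, and
\begin{equation}\label{eq:thetaD}
\theta_{\cL}=\frac{D_1+D_2}{D_0+D_1}.
\end{equation}

\emph{Rescaling.} Suppose the self-loops are changed so that every $w_i$ becomes $w_i/q$, for some $q>0$. Then $L$ becomes $qL$, and the off-diagonal part of~\eqref{eq:syl} shows that $M$ becomes $M/q$. Hence all $\pi_i$ and $\eta_i$ are unchanged.

For a vertex $z$, let $u^z_i(t)=(e^{-tL})_{iz}$. Then $u=u^z$ starts from the indicator of $z$ and solves
\begin{equation}\label{eq:heat}
w_iu_i'=\sum_{j\sim i}w_{ij}(u_j-u_i).
\end{equation}
It converges exponentially fast to the constant $\pi_z$. Put
\[
J^z_{ij}=\int_0^\infty\big(u^z_i(t)-u^z_j(t)\big)^2\,dt .
\]

\begin{Lemma}\label{lem:rep}
For all $i$ and $j$, $\eta_{ij}=\sum_z\eta_zJ^z_{ij}$.
\end{Lemma}
\begin{proof}
Let $v(t)$ be row $i$ minus row $j$ of $e^{-tL}$. Then $v\mathbf 1=0$, so~\eqref{eq:syl} gives
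\[
\frac{d}{dt}\,vMv^\top=-v(LM+ML^\top)v^\top=2\sum_z\eta_zv_z^2 .
\]
The quantity $vMv^\top$ equals $-2\eta_{ij}$ at $t=0$ and tends to $0$. Integration proves the claim.
\end{proof}

\begin{Lemma}\label{lem:energy}
Fix $z$, numbers $\beta_j>0$ for $j\sim z$, and $\Lambda>0$. Suppose that every real vector $g$ satisfies
\begin{equation}\label{eq:hyp}
\sum_{j\sim z}\frac{w_{zj}}{\beta_j}(g_z-g_j)^2\le\Lambda\sum_iw_ig_i^2 .
\end{equation}
Then $Q:=\sum_{j\sim z}w_{zj}\beta_jJ^z_{zj}\ge k_z/(2\Lambda)$.
\end{Lemma}
\begin{proof}
Let $u=u^z$, and let $E(t)$ be the sum of $w_{ij}(u_i-u_j)^2$ over all unordered edges. By~\eqref{eq:heat}, $E'=-2\sum_iw_i(u_i')^2$. Since $E(0)=k_z$ and $E(\infty)=0$,
\[
\int_0^\infty\sum_iw_i(u_i')^2\,dt=\frac{k_z}2 .
\]
For $j\sim z$, the difference $d_j=u_z-u_j$ starts at $1$ and tends to $0$. The Cauchy--Schwarz inequality and~\eqref{eq:hyp} with $g=u'$ give
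\begin{align*}
k_z&=-2\int_0^\infty\sum_{j\sim z}w_{zj}d_jd_j'\,dt\\
&\le2\sqrt Q\Big(\int_0^\infty\sum_{j\sim z}\frac{w_{zj}}{\beta_j}(d_j')^2dt\Big)^{1/2}
\le\sqrt{2Q\Lambda k_z}.
\end{align*}
Squaring completes the proof.
\end{proof}

\section{Proof for Thm.~\ref{thm:main}: Arbitrary Networks}\label{app:main}
\emph{Step 1: an inequality for remeeting times.} We show that, for every landscape,
\begin{equation}\label{eq:key}
2\sum_i\omega_i(\eta_i-1)\ge\sum_z\eta_z\big[\omega_z(1-\pi_z)+k_z\pi_z\big].
\end{equation}
By the definition of $\eta_i$,
\[
\sum_i\omega_i(\eta_i-1)=\sum_{\{i,j\}:\,i\sim j}w_{ij}\Big(\frac{\omega_i}{w_i}+\frac{\omega_j}{w_j}\Big)\eta_{ij}.
\]
Insert Lem.~\ref{lem:rep}. In the coefficient of $\eta_z$, keep only the edges at $z$, and use $\omega_j\ge w_{zj}$. This coefficient is then at least
\[
Q_z=\sum_{j\sim z}w_{zj}\beta_jJ^z_{zj},\qquad \beta_j=\frac{\omega_z}{w_z}+\frac{w_{zj}}{w_j}.
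\]
By Lem.~\ref{lem:energy}, it suffices to verify~\eqref{eq:hyp} for these $\beta_j$ and
\[
\Lambda=\frac{k_z}{\omega_z(1-\pi_z)+k_z\pi_z}.
\]

Put $\alpha=\Lambda\omega_z/k_z$. Since $k_z\ge\omega_z$, we have $\Lambda\ge1$ and $0<\alpha\le1$. Direct substitution gives $1-\alpha=(\Lambda-1)w_z/(W-w_z)$. For $j\sim z$, define $a_j>0$ by
\begin{align*}
\frac1{a_j}&=\alpha\,\frac{k_z}{w_{zj}}+(1-\alpha)\,\frac{W-w_z}{w_j}\\
&=\frac{\Lambda\omega_z}{w_{zj}}+\frac{(\Lambda-1)w_z}{w_j}.
\end{align*}
A weighted harmonic mean is at most the corresponding arithmetic mean. The first line therefore gives
\[
\sum_{j\sim z}a_j\le\sum_{j\sim z}\Big[\alpha\frac{w_{zj}}{k_z}+(1-\alpha)\frac{w_j}{W-w_z}\Big]\le1 .
\]
The second line gives $1/(a_jw_z)+1/w_j=\Lambda\beta_j/w_{zj}$. By Cauchy--Schwarz,
\[
(g_z-g_j)^2\le\frac{\Lambda\beta_j}{w_{zj}}\big(a_jw_zg_z^2+w_jg_j^2\big).
\]
Multiplying by $w_{zj}/\beta_j$ and summing over $j\sim z$ proves~\eqref{eq:hyp}, and hence~\eqref{eq:key}.

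\emph{Step 2: if $\ell_i\ge\omega_i$ for all $i$, then $D_1\ge0$.} Put
\[
\Omega=\sum_i\omega_i,\qquad X=\sum_i\pi_i\omega_i\eta_i .
\]
Inequality~\eqref{eq:key} says that $\sum_z\eta_z[\omega_z(1+\pi_z)-k_z\pi_z]\ge2\Omega$. Together with~\eqref{eq:Dn} and $\ell_z\ge\omega_z$, it yields
\begin{equation}\label{eq:first}
WD_1=\sum_z\eta_z\big[\ell_z(1-\pi_z)-k_z\pi_z\big]\ge2(\Omega-X).
\end{equation}
On the other hand, $w_{zj}\le\omega_j$ implies $k_z\le\Omega-\omega_z$. Therefore
\begin{equation}\label{eq:term}
\omega_zw_z=\omega_zk_z+\omega_z\ell_z\le\ell_z(\Omega-\omega_z)+\omega_z\ell_z=\Omega\ell_z .
\end{equation}
Multiply by $\eta_z/W$ and sum over $z$. By~\eqref{eq:kac} and~\eqref{eq:Dn},
\begin{equation}\label{eq:second}
X\le\Omega\sum_z\pi_zp_{zz}\eta_z=\Omega(1+D_1).
\end{equation}
Combining~\eqref{eq:first} and~\eqref{eq:second} gives $(W+2\Omega)D_1\ge0$, as claimed.

If $D_1=0$, these two inequalities force $X=\Omega$, so~\eqref{eq:term} is an equality for every $z$. Then $\ell_z=\omega_z$, and $w_{zj}=\omega_j$ for all $j\ne z$. By symmetry of the weights, all $N^2$ weights are equal.

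\emph{Step 3: general landscapes.} Let $\mu<1$ be the right-hand side of~\eqref{eq:main}; it may be negative. The landscape $\tilde\ell_i=\ell_i-\mu w_i$ satisfies $\tilde\ell_i\ge\omega_i$ and $\tilde w_i=(1-\mu)w_i$. By rescaling, it has the same $\pi_i$ and $\eta_i$, while $\tilde p_{ii}=(p_{ii}-\mu)/(1-\mu)$. Step~2 gives
\[
0\le\tilde D_1=\frac{D_1-\mu D_0}{1-\mu}.
\]
The walk is reversible, so $p_{ii}^{(n)}-\pi_i=\sum_{s\ge2}\lambda_s^n\phi_s(i)^2$. Here $\lambda_2,\dots,\lambda_N$ are the real eigenvalues of $P$ other than $1$, and the $\phi_s$ are orthonormal eigenvectors of the symmetrized matrix. By~\eqref{eq:Dn}, $D_n$ is the $n$th moment of a positive measure on the real line. Hence $D_0D_2\ge D_1^2$, and~\eqref{eq:thetaD} gives
\[
\theta_{\cL}\ge D_1/D_0\ge\mu .
\]

If $\theta_{\cL}=\mu$, then $\tilde D_1=0$. By Step~2, the network is complete with equal edge weights and equal $\tilde w_i$, so the $\ell_i$ are equal too. Conversely, such a network has $\lambda_s=\mu$ for all $s\ge2$. Then $D_n=\mu^nD_0$ and $\theta_{\cL}=\mu$. This proves (a). Parts (b) and (c) follow from (a) in the cases $\mu\ge0$ and $\mu>0$.
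\hfill$\blacksquare$

\section{Proof for Thm.~\ref{thm:degree}: Degree Functions}\label{app:degree}
The condition in (b) is equivalent to $(\ell(k)-1)/(k+\ell(k))\ge1/r$. Sufficiency in (a) and (b) thus follows from~\eqref{eq:main}. For necessity, take $k\in\mathcal K$. By Thm.~\ref{thm:main}(a), the complete graph on $k+1$ vertices has $\theta_{\cL}=(\ell(k)-1)/(k+\ell(k))$.

For (c), compute the following quantities without self-loops:
\[
T=\sum_i\pi_i\eta_i,\quad \bar p=\frac1T\sum_i\pi_i\eta_ip_{ii}^{(2)},\quad A=2-\frac2T .
\]
All degrees are at least $3$, so $0<\bar p\le1/3$. Also $T-2=\eta^{(2)}>0$, so $1<A<2$. The landscape $\lambda k_i$ is a rescaling with $q=1/(1+\lambda)\in(0,1]$. By~\eqref{eq:Dn}, it has $D_0=T-1$, $D_1=D_0-qT$ and $D_2=D_0-2qT+q^2T(1+\bar p)$. Therefore
\[
1-\theta_{\cL}=\frac{2q-(1+\bar p)q^2}{A-q}.
\]
This tends to $0$ as $q\to0$. Its derivative in $q$ has the sign of $2A-(1+\bar p)(2Aq-q^2)$. That expression decreases on $[0,1]$, and at $q=1$ it equals $1+\bar p-2A\bar p>1-3\bar p\ge0$. So $\theta_{\cL}$ is strictly decreasing in $q$, and strictly increasing in $\lambda$.
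\hfill$\blacksquare$

\section{Proof for Thm.~\ref{thm:sparse}: Sparse Networks}\label{app:sparse}
Fix a small $\varepsilon\in(0,1/2]$, let $n$ be large, and put $m=\lfloor\varepsilon n\rfloor$. Take a clique on $n$ vertices and call $m$ of them \emph{ports}. Join each port to the hub of its own star with $n-1$ leaves. Then $N=n(m+1)$ and $\Delta=n\le\sqrt{N/\varepsilon}$, and the mean degree is at most $d=2+1/\varepsilon$. Below, the constants in $O(\cdot)$ depend only on $\ell$, and $o(1)$ refers to $n\to\infty$. Counting weights gives $W=n^2(1+O(\varepsilon)+o(1))$.

\emph{All coalescence times are $O(n)$.} Let $K$ be the set of clique vertices that are not ports, and let $B=n+\ell+(n-1)(1+\ell)$. Define $H=0$ on $K$, and
\begin{gather*}
H_{\rm port}=\frac{B+n+\ell}{n-m},\qquad H_{\rm hub}=H_{\rm port}+B,\\
H_{\rm leaf}=H_{\rm hub}+1+\ell .
\end{gather*}
Then $H_{\rm port}=O(1)$ and $0\le H_i=O(n)$. Substitution gives $(LH)_i=1$ for $i\notin K$. For $i\in K$, it gives $(LH)_i=-mH_{\rm port}/(n-1+\ell)$, which is at least $-1/2$ when $\varepsilon$ is small.

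Put $F_{ii}=0$ and $F_{ij}=3(n-1+\ell)+4H_i+4H_j$ for $i\ne j$. For $i\ne j$,
\begin{multline*}
F_{ij}-\frac12\sum_x(p_{ix}F_{xj}+p_{jx}F_{ix})\\
\ge2(LH)_i+2(LH)_j+\tfrac32(n-1+\ell)(p_{ij}+p_{ji}).
\end{multline*}
The right-hand side is at least $-2+3$ if both vertices lie in $K$, and at least $2-1$ otherwise. So $F$ is a supersolution of~\eqref{eq:rec}. By the maximum principle, $\eta_{ij}\le F_{ij}\le Cn$ for a constant $C=C(\ell)$.

\emph{Remeeting times in the stars are $O(1)$.} Within one star, let $x$ be the hub--leaf coalescence time and $y$ the leaf--leaf one. The equation~\eqref{eq:rec} for two leaves gives $y=x+1+\ell$. The hub moves to its port with probability at most $1/n$, so the equation for the hub and a leaf gives
\[
x\le1+\frac12\Big(\frac{\ell}{1+\ell}\,x+y+C\Big).
\]
Hence $x\le(1+\ell)(3+\ell+C)$. Every star vertex therefore has $\eta_i\le1+x+C=O(1)$.

\emph{The threshold.} The stars have total stationary mass $mB/W=O(\varepsilon)$. They contribute $O(\varepsilon)$ to $\sum_i\pi_i\eta_i$ and $o(1)$ to $\sum_i\pi_i^2\eta_i$. Uniformly over the clique,
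\[
\pi_i=(1+o(1))\frac nW,\qquad p_{ii}+p^{(2)}_{ii}=\frac{\ell+1+o(1)}n .
\]
By~\eqref{eq:kac}, the clique thus contributes $(1+o(1))W/n$ to $\sum_i\pi_i\eta_i$. Now~\eqref{eq:kac} and~\eqref{eq:Dn} give
\begin{align*}
D_0+D_1&=n\,(1+O(\varepsilon)+o(1)),\\
D_1+D_2&=(\ell+1)-2+O(\varepsilon)+o(1).
\end{align*}
So $(\Delta+\ell)\theta_{\cL}=\ell-1+O(\varepsilon)+o(1)$. Choosing $\varepsilon$ small and then $n$ large proves the theorem.
\hfill$\blacksquare$

\section{Proof for Thm.~\ref{thm:regular}: Regular Graphs}\label{app:regular}
Put $\bar\eta_z=\frac1k\sum_{j\sim z}\eta_j$ and
\[
\sigma=2(1-\theta_0)=\frac{2N(k-1)}{k(N-2)}.
\]
Then $1-k\theta_0=\sigma k/N$. We study the sign of $R=W\eta^{(2)}(\theta_{\cL}-\theta_0)$. By~\eqref{eq:Dn},
\[
R=\sum_z\eta_z\Big[\ell_z+\frac{\ell_z^2}{w_z}+\sum_{j\sim z}\frac1{w_j}-\theta_0(k+2\ell_z)-\sigma w_z\pi_z\Big].
\]
Substituting $\ell_z^2/w_z=\ell_z-kp_{zz}$ and $1/w_j=(1-p_{jj})/k$ gives
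\begin{equation}\label{eq:R}
R=\sum_z\Big[\sigma\eta_z\Big(\ell_z+\frac kN-w_z\pi_z\Big)-p_{zz}(k\eta_z+\bar\eta_z)\Big].
\end{equation}

\emph{Proof of (a).} We bound each summand in~\eqref{eq:R}. Fix $z$, drop the index from $w_z$, $\ell_z$ and $\pi_z$, and put $\xi=w(1-\pi)/k$. From $w\ge k$ and $W-w\ge(N-1)k$ we get
\begin{equation}\label{eq:xi}
\xi\ge\max\{1-\pi,\ (N-1)\pi\}\ge\frac{N-1}N .
\end{equation}
In particular, $k[(N-1)\pi-(1-\pi)]\le\ell(1-\pi)$. Hence
\begin{align*}
\ell+\frac kN-w\pi&=\ell(1-\pi)-\frac kN\big[(N-1)\pi-(1-\pi)\big]\\
&\ge\frac{N-1}{N}\,\ell(1-\pi).
\end{align*}
Since $\ell(1-\pi)=k\xi p_{zz}$, the summand of $z$ is at least
\begin{equation}\label{eq:summand}
p_{zz}\Big\{\Big[2(k-1)\frac{N-1}{N-2}\,\xi-k\Big]\eta_z-\bar\eta_z\Big\}.
\end{equation}
It suffices to show that the expression in braces is positive.

We first compare $\bar\eta_z$ with $\eta_z$. By Lem.~\ref{lem:rep},
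\begin{equation}\label{eq:local}
w(\eta_z-1)=\sum_m\eta_m\sum_{j\sim z}J^m_{zj}.
\end{equation}
Consider the term $m=z$. Since $(g_z-g_j)^2\le(k+1)(g_z^2/k+g_j^2)$ and all $w_i\ge k$, condition~\eqref{eq:hyp} holds with $\beta_j=1$ and $\Lambda=(k+1)/k$. Lem.~\ref{lem:energy} gives
\[
\sum_{j\sim z}J^z_{zj}\ge\frac{k^2}{2(k+1)}\ge\frac k3 .
\]
Now let $m\sim z$ and $u=u^m$, and put $\psi=u_z'+2(u_m-u_z)$. By~\eqref{eq:heat}, $\psi$ is a linear combination of the differences $u_j-u_z$ with $j\sim z$. The squares of its coefficients sum to $k/w^2+4/w+4$, which is at most $21/4$ because $w\ge k\ge4$. Moreover, $u_z(0)=0$ and $u_m(t)\ge e^{-t}$, so integration by parts gives
\[
\int_0^\infty e^{-2t}\psi\,dt=2\int_0^\infty e^{-2t}u_m\,dt\ge\frac23 .
\]
Two applications of Cauchy--Schwarz yield $\frac49\le\frac14\cdot\frac{21}4\sum_{j\sim z}J^m_{zj}$. Thus $\sum_{j\sim z}J^m_{zj}\ge\frac{64}{189}>\frac13$.

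It follows that the right-hand side of~\eqref{eq:local} exceeds $\frac k3(\eta_z+\bar\eta_z)$. By~\eqref{eq:kac}, $\pi^2\eta_z\le1$, so the left-hand side is at most $w(1-\pi^2)\eta_z=k\xi(1+\pi)\eta_z$. Therefore
\[
\bar\eta_z<\big[3\xi(1+\pi)-1\big]\eta_z .
\]
It remains to check that
\[
2(k-1)\frac{N-1}{N-2}\,\xi-k\ge3\xi(1+\pi)-1 .
\]
By~\eqref{eq:xi}, $2\xi(N-1)/(N-2)\ge1$. As $k\ge4$, the left-hand side is at least $6\xi(N-1)/(N-2)-4$. So it is enough to show that
\begin{equation}\label{eq:last}
\xi\Big(\frac N{N-2}-\pi\Big)\ge1 .
\end{equation}
If $\pi\le1/N$, then by~\eqref{eq:xi} the left-hand side of~\eqref{eq:last} is at least
\[
\frac{N-1}N\Big(\frac N{N-2}-\frac1N\Big)=1+\frac1{N-2}-\frac{N-1}{N^2}>1 .
\]
If $\pi\ge1/N$, it is at least $(N-1)\pi\,[N/(N-2)-\pi]$. This function of $\pi$ is concave and exceeds $1$ at both $\pi=1/N$ and $\pi=1$. Hence~\eqref{eq:last} holds.

Thus~\eqref{eq:summand} is nonnegative for every $z$, and positive when $\ell_z>0$. So $R>0$, which proves (a).

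\emph{Proof of (b).} Let $k=3$, and put a self-loop $\ell$ at one vertex $z$ only. Then $W=3N+\ell$ and
\[
w_i\pi_i=\frac3N+\ell\Big(\frac{2\cdot\mathbf 1_{i=z}}N-\frac1{N^2}\Big)+O(\ell^2).
\]
The remeeting times are continuous in $\ell$, and at $\ell=0$ they sum to $N^2$ by~\eqref{eq:kac}. Therefore~\eqref{eq:R} gives
\begin{equation}\label{eq:deriv}
\lim_{\ell\to0^+}\frac R\ell=\frac13\Big(\eta_z-\bar\eta_z+\frac{4N}{N-2}\Big).
\end{equation}
Here and below, all times refer to the graph without self-loops. We construct graphs in which $\bar\eta_z-\eta_z$ is arbitrarily large.

A \emph{cap} has five vertices $x,y_1,y_2,z_1,z_2$. Its edges are $xy_1$, $xy_2$, $z_1z_2$ and the four edges $y_iz_j$. Take a complete binary tree of depth $h\ge2$ whose root $o$ has children $o_1$ and $o_2$. Identify each leaf with the vertex $x$ of its own cap, and join $o$ to the vertex $x$ of one further cap. The resulting graph is $3$-regular. We work in the last cap and take $z=z_1$.

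By symmetry, the coalescence times between distinct vertices of this cap are
\begin{gather*}
t_1=\eta_{xy_i},\quad t_2=\eta_{xz_j},\quad t_3=\eta_{y_iz_j},\\
t_4=\eta_{y_1y_2},\quad t_5=\eta_{z_1z_2}.
\end{gather*}
From~\eqref{eq:rec} we obtain $t_2\le3t_1$ and
\begin{gather*}
t_4=1+\tfrac13t_1+\tfrac23t_3,\qquad t_5=1+\tfrac23t_3,\\
t_3=1+\tfrac16(t_2+t_3+t_4+t_5).
\end{gather*}
Hence $11t_3=24+t_1+3t_2\le24+10t_1$, and so $t_5\le(81+20t_1)/33$. Since $\eta_{y_i}=1+(t_1+2t_3)/3$ and $\eta_{z_j}=1+(t_5+2t_3)/3$,
\[
\bar\eta_z-\eta_z=\frac29(t_1-t_5)\ge\frac29\cdot\frac{13t_1-81}{33}.
\]

Finally, we show that $t_1\to\infty$ as $h\to\infty$. The sequence of pairs
\[
(x,y_1),\,(o,y_1),\,(o_1,y_1),\,(o_1,x),\,(o_1,o),\,(o_1,o_2)
\]
consists of five moves, each of probability $1/6$, and contains no meeting. So $t_1\ge6^{-5}\eta_{o_1o_2}$. Inside the tree, a walker moves away from the root with probability $2/3$. By the gambler's ruin formula, each of the two walkers reaches depth $h$ before $o$ with probability at least $1/2$, and these two events are independent. The walkers cannot meet before one of them has visited $o$, which takes at least $h$ steps when both events occur. Thus $\eta_{o_1o_2}\ge h/4$.

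For all large $h$, the limit~\eqref{eq:deriv} is therefore negative. Since $N>6$, we have $\theta_0>0$. By continuity, $0<\theta_{\cL}<\theta_0$ for all sufficiently small $\ell>0$.
\hfill$\blacksquare$

\end{document}
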